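\documentclass[11pt]{amsart}
\usepackage{amssymb}

\newcommand{\Z}{{\mathbb Z}}
\newcommand{\N}{{\mathbb N}}
\newcommand{\Set}{{\mathcal S}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\IP}{\operatorname{IP}}
\newcommand{\LP}{\operatorname{LP}}
\newcommand{\vol}{\operatorname{vol}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{question}[theorem]{Question}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\title[on the largest gaps in binary contingency tables]
{on the largest gaps, rare or not, \\ in binary contingency tables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Sullivant found hierarchical models on $n$ binary variables with integer
programming gaps of size $2^{n-3}-1$. O'Shea traced these gaps to circuits and
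showed that the margins in the construction are rare. We ask how large a gap can
be if it is not rare. The answer is $2^{\Theta(\sqrt n\,2^n)}$, and it does not
change when rare gaps are admitted. The largest entry of a circuit and the largest
degree in a minimal Markov basis, over all binary hierarchical models on $n$
variables, are also $2^{\Theta(\sqrt n\,2^n)}$.
\end{abstract}

\maketitle

\section{Introduction}

An agency that publishes some margins of a confidential contingency table needs to
know what they reveal about each cell. The smallest count that a cell can have,
given the margins, is the value of an integer program. It is much cheaper to solve
the linear relaxation, and the error made in doing so is the {\em integer
programming gap} studied by Ho\c{s}ten and Sturmfels \cite{HosStu}.

Sullivant \cite{Sul} showed that the gap can be as large as $2^{n-3}-1$ for tables
on $n$ binary variables. O'Shea \cite{OSh} proved that the vector behind this
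example is a circuit, and deduced that the margins it produces lie in a shifted
cone of less than full dimension. In particular they are {\em rare}: their share of
all margins with sample size $q$ tends to zero as $q$ grows. His computations
suggested that large gaps might be rare in general; see also \cite{Wat}.

This leads to an extremal question: {\em how large can a gap on $n$ binary
variables be if it is not rare, and how much larger can it be if it is allowed to
be rare?} We answer both parts up to a constant factor in the exponent.

\begin{theorem}\label{thm:main}
\textup{(1)} In every hierarchical model on $n$ binary variables, every margin has
gap at most $2^{\,n+\sqrt n\,2^{n-2}}$.

\textup{(2)} There is a constant $c>0$ such that, for all large $n$, some logit
model on $n$ binary variables has the following property. The margins with gap at
least $2^{\,c\sqrt n\,2^n}$ are not rare: their share of all margins with sample
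size $q$ stays bounded away from zero as $q\to\infty$.
\end{theorem}

To our knowledge, Sullivant's is the largest lower bound that has been stated for
the gap of a binary model. Doubly exponential growth of the form
$2^{2^{\varepsilon n}}$ is implicit in the universality theorems of De Loera and
Onn \cite{DO1,DO2} for three-way tables, once the levels are coded in binary. The
closest quantitative results concern the weights of threshold gates. H{\aa}stad
\cite{Has} and Alon and Vu \cite{AloVu} treated the linear case. For polynomial
gates on $n$ variables Podolskii \cite{Pod} proved the lower bound
$2^{\Omega(2^{2n/5})}$, against an upper bound of $2^{O(n2^n)}$. In
Theorem~\ref{thm:main} the logarithm of the gap exceeds the number of cells by an
unbounded factor, so even one doubling in every cell of the table would not be
enough.

Section 2 translates the problem into one about polynomials on the cube and proves
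the upper bound. Section 3 constructs the circuits needed for the lower bound. In
Section 4 we place the resulting gaps on a standard pair of full dimension, and
draw the consequences for circuits and Markov bases. We also show there that the
share in part (2), although positive, has to be very small.

\section{Circuits, Polynomials And An Upper Bound On The Gap}

A {\em cell} is a point of $\{0,1\}^n$, which we also regard as a subset of $[n]$.
A {\em table} is a function on the cells. A binary {\em hierarchical model} is a
nonempty simplicial complex $\Set$ on the ground set $[n]$; we do not require a
complex to use every vertex of its ground set. The matrix $A=A(\Set)$ sends a table
to its marginal tables on the facets of $\Set$. Let $M(q)$ be the set of
{\em margins} $A{\bf u}$, where ${\bf u}$ is a nonnegative integer table whose
entries sum to $q$. For a margin ${\bf b}$ put
$$
\LP({\bf b})=\min\{u_{\bf 0}: A{\bf u}={\bf b},\ {\bf u}\ge {\bf 0}\},
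$$
let $\IP({\bf b})$ be the same minimum over integer tables, and let
$\gap({\bf b})=\IP({\bf b})-\LP({\bf b})$. Any cell can be moved to ${\bf 0}$ by
renaming the levels of the variables. A {\em circuit} of $A$ is a nonzero kernel
vector of minimal support whose entries are coprime integers. The {\em logit model}
of a complex $\Gamma$ on $[n-1]$ is
$2^{[n-1]}\cup\{S\cup\{n\}:S\in\Gamma\}$. Its matrix is the Lawrence lifting of
$A(\Gamma)$.

For a complex $K$ let $V(K)$ be the space of real functions on the cube spanned by
the monomials $x^S=\prod_{i\in S}x_i$ with $S\in K$. A set $B$ of cells is an
{\em interpolation set} for $V(K)$ if each function on $B$ extends to exactly one
element of $V(K)$. We then write $p_v$, for $v\in B$, for the {\em Lagrange
polynomial} that is $1$ at $v$ and $0$ on the rest of $B$. Let
$\Set^*=\{S:[n]\setminus S\notin\Set\}$ be the Alexander dual of $\Set$, and let
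$\hat f(x)=(-1)^{|x|}f(x)$ be the product of $f$ with the checkerboard vector. The
next lemma is a form of \cite[Propositions 3.4 and 3.6]{BerSul}.

\begin{lemma}\label{lem:kernel}
The kernel of $A(\Set)$ is $\{\hat f: f\in V(\Set^*)\}$.
\end{lemma}
\begin{proof}
For any complex $K$, the orthogonal characters
$\chi_S=\prod_{i\in S}(1-2x_i)$ with $S\in K$ form a basis of $V(K)$. The row space
of $A(\Set)$ is $V(\Set)$. So the kernel is spanned by the functions
$\chi_S=\chi_{[n]}\chi_{[n]\setminus S}$ with $S\notin\Set$.
\end{proof}

\begin{example}\label{ex:three}
Let $K$ consist of three isolated vertices. Its logit model is the smallest of
Sullivant's examples with a positive gap. Here $V(K)$ is the space of affine
functions on $\{0,1\}^3$. The four even cells form an interpolation set, as do the
four odd cells, and every affine $f$ satisfies
\begin{equation}\label{eq:half}
2f(111)=f(110)+f(101)+f(011)-f(000).
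\end{equation}
\end{example}

Put $\partial K=\sum_{S\in K}(n-2|S|)$. This is the number of edges of the cube
with exactly one end in $K$. Over all $S\subseteq[n]$, the numbers $n-2|S|$ have
mean $0$ and mean square $n$. Hence $\partial K^*=\partial K$, and
\begin{equation}\label{eq:boundary}
\partial K\le\tfrac12\sum_{S\subseteq[n]}\bigl|n-2|S|\bigr|\le\sqrt n\,2^{n-1}.
\end{equation}

\begin{lemma}\label{lem:minor}
Let $E_K$ be the matrix $(x^S)$, with a row for each cell $x$ and a column for each
$S\in K$. Its maximal minors have absolute value at most $2^{\partial K/2}$.
\end{lemma}
\begin{proof}
Replacing each $x^S$ by $\prod_{i\in S}(x_i-\frac12)$ is a unitriangular column
operation. The new columns are orthogonal, with squared lengths $2^{n-2|S|}$. Thus
$\det(E_K^{T}E_K)=2^{\partial K}$. By the Cauchy--Binet formula this is the sum of
the squares of the maximal minors.
\end{proof}

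The passage from circuits to gaps in the next proof is the proximity argument of
Cook, Gerards, Schrijver and Tardos \cite{CGST}.

\begin{proposition}\label{pro:upper}
The entries of a circuit of $A(\Set)$ have absolute value at most
$2^{\partial\Set/2}$. All gaps, and all entries of Graver basis elements, have
absolute value at most $2^{n+\partial\Set/2}$.
\end{proposition}
\begin{proof}
Let $K=\Set^*$ and let $\hat f$ be a circuit. By minimality of the support, the
rows of $E_K$ at the zeros of $f$ have rank $|K|-1$. Choose $|K|-1$ independent
ones. The determinant of these rows together with row $x$ is a nonzero
integer-valued function of $x$ proportional to $f$. It is therefore an integer
multiple of $f$, and Lemma~\ref{lem:minor} gives the first statement.

Every kernel vector is a sum $\sum\mu_i{\bf g}_i$ of at most $2^n$ terms, where
$\mu_i>0$ and each ${\bf g}_i$ is a circuit whose nonzero entries have the same
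signs as those of the given vector. For a Graver basis element all $\mu_i\le1$,
which gives the stated bound. For the gap, decompose ${\bf u}^*-{\bf u}$ in this
way, where ${\bf u}^*$ is an optimal real table and ${\bf u}$ is a nonnegative
integer table with the same margin. The integer table
${\bf u}+\sum\lfloor\mu_i\rfloor{\bf g}_i$ lies entrywise between ${\bf u}$ and
${\bf u}^*$, so it is feasible. It differs from ${\bf u}^*$ by at most
$2^n2^{\partial\Set/2}$ in each cell.
\end{proof}

\section{A Construction Of Very Unbalanced Circuits}

Our aim is a Lagrange polynomial that takes a very large value. By
Lemma~\ref{lem:kernel} this amounts to a circuit with a very large ratio between
two entries. We will carry a number along a tour of the $k$-cube and multiply it by
$2^{\Omega(\sqrt k)}$ at a constant fraction of the cells. All of this must be done
with a bounded number of extra variables.

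A {\em layer} on $\{0,1\}^k$ is a space
$$
V(K,Z)=\{f\in V(K): f\text{ vanishes on }Z\},
$$
where $K$ is a complex on $[k]$ and $Z$ is a set of cells. A {\em matching} is a
set of disjoint ordered pairs $(w,w')$ of distinct cells. A layer {\em multiplies
by $\mu$ along} a matching if each of its members satisfies $f(w')=\mu f(w)$ on all
the pairs, and the values $f(w)$, one for each pair, can be prescribed arbitrarily.
Layers can be coupled at the price of one variable each.

\begin{lemma}\label{lem:stack}
Let $V(K_l,Z_l)$, $1\le l\le r$, be layers on $\{0,1\}^k$. Consider the tuples
$(g_1,\dots,g_r)$ with $g_l\in V(K_l,Z_l)$ that satisfy a given list of equations,
each of the form $\sum_{l\in J}g_l(v)=0$ for a cell $v$ and a set $J\subseteq[r]$.
The corresponding functions $\sum_l y_lg_l(x)$ form a layer on $\{0,1\}^{k+r}$.
\end{lemma}
\begin{proof}
Let $K=2^{[k]}\cup\{S\cup\{k+l\}:S\in K_l,\ l\in[r]\}$. Then $V(K)$ consists of the
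functions $g_0(x)+\sum_ly_lg_l(x)$ with $g_0$ arbitrary and $g_l\in V(K_l)$.
Vanishing at all cells $(x,{\bf 0})$ says that $g_0=0$. Given this, vanishing at
the cell $(v,J)$ says that $\sum_{l\in J}g_l(v)=0$. Singletons $J$ take care of the
sets $Z_l$.
\end{proof}

The next lemma supplies the edges of the tour.

\begin{lemma}\label{lem:wires}
For $k\ge5$ there are five matchings whose union is a connected graph on
$\{0,1\}^k$, and along each of which some layer multiplies by $1$.
\end{lemma}
\begin{proof}
For $i\le4$ take all edges of the cube in direction $i$, with the layer
$V(2^{[k]\setminus\{i\}})$ of functions that do not depend on $x_i$.

The fifth matching handles all other directions. For $j\ge2$ define binary words
$u_{2j+1}=1^{j-2}00$ and $u_{2j+2}=1^{j-2}01$. None of them is a prefix of another.
Form $\bar u_i$ from $u_i$ by writing $01$ for each $0$ and $10$ for each $1$. Then
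$\bar u_i$ has length less than $i$. For $5\le i\le k$ let $C_i$ be the subcube of
cells that begin with $\bar u_i$. If $i\ne i'$, then on some two positions one of
$\bar u_i,\bar u_{i'}$ reads $01$ and the other reads $10$. So no cell of $C_i$ is
comparable, under inclusion, with a cell of $C_{i'}$. The fifth matching consists
of the edges in direction $i$ inside $C_i$, for $5\le i\le k$.

Let $K$ be the complex generated by the sets $\{S\in C_i:i\notin S\}$, and let
$Z=K\setminus\bigcup_iC_i$. By incomparability,
$K\cap C_i=\{S\in C_i:i\notin S\}$. Also, a cell that lies between two cells of
$\bigcup_iC_i$ is itself in that union, so $Z$ is closed under taking subsets. By
M\"obius inversion, a polynomial vanishes on $Z$ exactly when it has no monomial
$x^S$ with $S\in Z$. Hence $V(K,Z)$ is spanned by the $x^S$ with $S\in C_i$ and
$i\notin S$ for some $i$. For a fixed $i$ these monomials vanish on every other
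$C_{i'}$, and on $C_i$ they span the functions that do not depend on $x_i$. Thus
$V(K,Z)$ multiplies by $1$ along the fifth matching.

Finally, for every $i$, each subcube obtained by fixing $x_{i+1},\dots,x_k$
contains a matched edge in direction $i$, and this edge joins its two halves. By
induction on $i$ all such subcubes are connected.
\end{proof}

We now come to the main step. A gadget on about $\sqrt k$ variables multiplies by
$2^{\Omega(\sqrt k)}$, but it acts on only a tiny fraction of the cells. We
therefore superimpose many copies of it on random sets of variables. This device
is borrowed from Talagrand's random monotone functions \cite{Tal}.

\begin{proposition}\label{pro:multiplier}
Let $a\ge1$ and $k\ge1029a^2$ be integers. There is a matching in $\{0,1\}^k$ with
at least $2^k/48$ pairs along which one layer multiplies by $2^a$ and another
multiplies by $1$.
\end{proposition}
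\begin{proof}
Replacing $K$ by its cone and $Z$ by $Z\times\{0,1\}$ gives two independent copies
of a layer. This adds one variable and doubles the matching. So we may assume that
$k=1029a^2=21d^2$, where $d=7a$. Split the variables into $7d^2$ {\em blocks} of
three, and write $v^i\in\{0,1\}^3$ for the $i$th block of a cell $v$.

\smallskip
\noindent{\em Step 1: one block.}
Give {\em type} $0$ to the points $100,010,001$, type $1$ to $110$, and type $2$ to
the other four points of $\{0,1\}^3$. Let $\Lambda_0=\{\emptyset,\{1\},\{2\}\}$ and
$\Lambda_2=2^{[3]}$. For the two layers we use the two choices
$$
\begin{array}{lll}
\mu=2:\quad&\Lambda_1=\Lambda_0\cup\{\{3\}\},&\ell=x_1+x_2+x_3-1;\\[2pt]
\mu=1:&\Lambda_1=\Lambda_0\cup\{\{1,2\}\},\quad&\ell=x_1x_2.
\end{array}
$$
In both cases $\ell\in V(\Lambda_1)$ vanishes at the points of type $0$, and
$\ell(110)=1$ and $\ell(111)=\mu$. Put
$$
\varphi_{100}=x_1,\qquad \varphi_{010}=x_2,\qquad
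\varphi_{001}=1-x_1-x_2,\qquad \varphi_{110}=\ell,
$$
and for $z$ of type $2$ let $\varphi_z$ be the indicator function of $z$. Then
$\varphi_z(z)=1$, and $\varphi_z$ vanishes at all other points whose type is at most
that of $z$. In particular the $\varphi_z$ are independent. Counting dimensions,
those with $z$ of type at most $j$ form a basis of $V(\Lambda_j)$.

\smallskip
\noindent{\em Step 2: the matching.}
Let $I$ be a set of $d$ blocks. Let $B_I$ be the set of cells whose blocks in $I$
all have type $0$ or $1$, at most $a$ of them having type $1$. Let
$W_I\subseteq B_I$ consist of the cells where exactly $a$ of them have type $1$.
For $w\in W_I$, form $w'$ by changing these $a$ blocks from $110$ to $111$, and put
$T_I=B_I\cup\{w':w\in W_I\}$.

An {\em $I$-slice} is a subcube obtained by fixing all blocks outside $I$. Each
$I$-slice contains
$$
m=\sum_{i=0}^a\binom di3^{d-i}
$$
cells of $B_I$ and at most $2m$ cells of $T_I$. The ratio of term $i-1$ to term $i$
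in this sum is $3i/(d-i+1)<1/2$, so the slice contains at least $m/2$ cells of
$W_I$. Put $\varepsilon=m/8^d$.

Arrange the blocks in $d$ groups of $7d$. Let $t=\lceil1/(12\varepsilon)\rceil$ and
choose $I_1,\dots,I_t$ independently, each by taking one uniformly random block
from every group. Call an $I_j$-slice {\em clean} if it is disjoint from
$T_{I_{j'}}$ for every $j'\ne j$. An $I$-slice can meet $T_{I'}$ only if its fixed
blocks in $I'\setminus I$ form one of at most $2m$ patterns. The fraction of
$I$-slices that meet $T_{I'}$ is therefore at most
$2m/8^{|I'\setminus I|}=2\varepsilon\,8^{|I\cap I'|}$. For $j\ne j'$ we have
$$
{\mathbb E}\,8^{|I_j\cap I_{j'}|}=\Bigl(1+\frac7{7d}\Bigr)^d<3 .
$$
So the expected fraction of $I_j$-slices that are not clean is at most
$6\varepsilon(t-1)<1/2$. Fix $I_1,\dots,I_t$ so that there are at least
$\frac12t\,2^k/8^d$ clean slices in all.

Let $W$ be the set of cells that, for some $j$, belong to $W_{I_j}$ and lie in a
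clean $I_j$-slice. By cleanness this $j$ is unique, so $w'$ is well defined for
$w\in W$, and
$$
|W|\ge\frac m2\cdot\frac{t\,2^k}{2\cdot8^d}=\frac{t\varepsilon\,2^k}4\ge\frac{2^k}{48}.
$$
Put $B=\bigcup_jB_{I_j}$ and $T=\bigcup_jT_{I_j}$. If $w\in W$ has index $j$, then
$w'$ lies in the same clean slice as $w$. Hence $w'$ belongs to no $T_{I_{j'}}$
with $j'\ne j$. It follows that $w'\notin B$, and that $w'$ determines $j$ and then
$w$. So the pairs $(w,w')$ with $w\in W$ form a matching. It does not depend on
$\mu$.

\smallskip
\noindent{\em Step 3: the layers.}
Whether a cell lies in $B$ depends only on the vector of types of its blocks. The
set $D$ of type vectors of cells of $B$ is closed under lowering entries. Let $K$
be the union, over $\rho\in D$, of the joins
$\Lambda_{\rho_1}*\Lambda_{\rho_2}*\cdots*\Lambda_{\rho_{7d^2}}$. By Step 1, $V(K)$
is spanned by the products $\prod_i\varphi_{v^i}(x^i)$ with $v\in B$. When $B$ is
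ordered by the sum of the types, the matrix of values of these products on $B$ is
unitriangular. So $B$ is an interpolation set for $V(K)$.

Let $w\in W$ have index $j$, put $I=I_j$, and define
$$
f_w(x)=\prod_{i\in I}\varphi_{w^i}(x^i)\cdot\prod_{i\notin I}{\bf 1}[x^i=w^i].
$$
The vector that has the types of $w$ on $I$ and is $2$ elsewhere belongs to $D$, so
$f_w\in V(K)$. We have $f_w(w)=1$ and $f_w(w')=\mu^a$. We check that $f_w$ vanishes
on the rest of $T$.

Suppose that $v\in T$ and $f_w(v)\ne0$. Then $v$ lies in the clean slice of $w$, so
$v\in T_I$. Let $J\subseteq I$ consist of the $a$ blocks with $w^i=110$. For
$i\in J$ we have $\ell(v^i)\ne0$, so $v^i$ has positive type. A cell of $T_I$ has at
most $a$ blocks of positive type in $I$. Thus for $i\in I\setminus J$ the block
$v^i$ has type $0$, and $\varphi_{w^i}(v^i)\ne0$ forces $v^i=w^i$. By the definition
of $T_I$, the blocks of $v$ in $J$ are all $110$ or all $111$. So $v=w$ or $v=w'$.

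Since $w'\notin B$, the function $f_w$ is the Lagrange polynomial of $w$. The $f_w$
with $w\in W$ therefore form a basis of $V(K,B\setminus W)$. Their values on $T$
show that this layer multiplies by $\mu^a$ along the matching.
\end{proof}

\begin{proposition}\label{pro:amplifier}
Let $a\ge1$ and $k\ge1029a^2$. There are a complex $K$ on $[k+12]$, an
interpolation set $B$ for $V(K)$, and cells $\alpha\in B$ and $\omega$ such that
$|p_\alpha(\omega)|\ge2^{a2^k/48}$.
\end{proposition}
\begin{proof}
Let $g_1,\dots,g_{10}$ range over two copies of each layer of
Lemma~\ref{lem:wires}. Let $g_{11}$ and $g_{12}$ range over the layers of
Proposition~\ref{pro:multiplier}, which multiply by $2^a$ and by $1$ along the
pairs $(w,w')$, $w\in W$.

The first ten matchings form a connected multigraph on $\{0,1\}^k$ whose degrees
are even and at least $8$. Let $e_0,e_1,\dots,e_L$ be the edges of an Euler circuit,
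which passes from $e_{j-1}$ to $e_j$ at the cell $v_j$. Every cell occurs among
$v_1,\dots,v_L$. If $e_j$ belongs to the $l$th matching, write $\xi_j$ for the
common value of $g_l$ at its two ends. The numbers $\xi_0,\dots,\xi_L$ can be
prescribed arbitrarily.

For each $w\in W$ select one $j$ with $v_j=w$, and impose
\begin{equation}\label{eq:links}
\xi_{j-1}+g_{11}(w)=0,\qquad g_{11}(w')+g_{12}(w')=0,\qquad g_{12}(w)+\xi_j=0 .
\end{equation}
For every other $j$ impose $\xi_{j-1}+\xi_j=0$. Consecutive edges share a cell and
so belong to different matchings. All these equations thus have the form allowed in
Lemma~\ref{lem:stack}. The system \eqref{eq:links} can be solved for the free
values $g_{11}(w)$ and $g_{12}(w)$ if and only if $\xi_j=-2^a\xi_{j-1}$. Hence there
are solutions with any value of $\xi_0$, and every solution has
$\xi_L=\lambda\xi_0$, where $\lambda=(-1)^L2^{a|W|}$.

Lemma~\ref{lem:stack} turns the solutions into a layer $V(K,Z)$ on
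$\{0,1\}^{k+12}$, in which $\xi_0$ and $\xi_L$ are the values at two cells $\alpha$
and $\omega$. Regard cells as linear functionals on $V(K)$. Then $\alpha$ is not in
the span of $Z$. So there is an interpolation set $B$ that contains $\alpha$ and a
maximal independent subset of $Z$. Its Lagrange polynomial $p_\alpha$ lies in
$V(K,Z)$, and so $p_\alpha(\omega)=\lambda$.
\end{proof}

\begin{remark}\label{rem:small}
There is a simpler explicit version for all $k\ge5$. Let $g_{11}$ and $g_{12}$ be
arbitrary functions, let $W$ be the whole cube, and replace \eqref{eq:links} by
$$
\xi_{j-1}+g_{11}(w)=0,\qquad g_{11}(w)+g_{12}(w)=0,\qquad
\xi_{j-1}+g_{12}(w)+\xi_j=0 .
$$
Now $\xi_j=-2\xi_{j-1}$ once at every cell, and $|p_\alpha(\omega)|=2^{2^k}$.
\end{remark}

\section{Large Gaps That Are Not Rare Via Standard Pairs}

We use standard pairs \cite{STV} in the form adopted in \cite{OSh}. Let $\gamma$ be
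a nonnegative integer table and let $\tau$ be a set of cells disjoint from its
support. The pair $(\gamma,\tau)$ is the set of tables
$\gamma+\sum_{l\in\tau}n_l{\bf e}_l$ with $n_l\in\N$. It is {\em associated} if each
of these tables ${\bf u}$ satisfies $u_{\bf 0}=\IP(A{\bf u})$. The maximal
associated pairs are the {\em standard pairs}, and every associated pair lies in
one of them.

We also need the size of $M(q)$, which is the Hilbert function of the toric ring of
$A(\Set)$. Let $r$ be the rank of $A(\Set)$, and let $\vol(\Set)$ be the normalized
volume of the convex hull of its columns. By
\cite[Lemma 4.2 and Theorem 4.16]{Stu}, for large $q$ the number $|M(q)|$ is a
polynomial in $q$ with
\begin{equation}\label{eq:hilbert}
|M(q)|\sim\vol(\Set)\,\frac{q^{r-1}}{(r-1)!}.
\end{equation}

\medskip
\noindent{\bf Proof of Theorem~\ref{thm:main}:}
Part (1) is Proposition~\ref{pro:upper} together with \eqref{eq:boundary}. Part (2)
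rests on the following claim, which is verified in Proposition~\ref{pro:pair}.

\smallskip
{\bf Claim:} {\em Suppose that a Lagrange polynomial for a complex on $[s]$ takes a
value $\lambda$ with $|\lambda|>1$. Then some logit model $\Delta$ on $s+4$
variables has an associated pair $(\gamma,\tau)$ with two properties. The columns
indexed by $\tau$ form a basis of the column space of $A=A(\Delta)$, and
$\gap(A{\bf u})=|\lambda|/2$ for every ${\bf u}\in(\gamma,\tau)$ whose entries on
$\tau$ exceed a fixed constant.}
\smallskip

Since $|\tau|=r$, the number of such tables ${\bf u}$ with sample size $q$ is
asymptotic to $q^{r-1}/(r-1)!$. Their margins are distinct, because the columns in
$\tau$ are independent. By \eqref{eq:hilbert} the share of these margins in $M(q)$
tends to $1/\vol(\Delta)>0$.

For $n\ge1105$ put $k=n-16$ and $a=\lfloor\sqrt k/33\rfloor\ge1$. Then
$k\ge1029a^2$. Proposition~\ref{pro:amplifier} lets us apply the Claim with
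$s=n-4$, and the gap obtained is at least $2^{a2^k/48-1}=2^{\Omega(\sqrt n\,2^n)}$.
\hfill$\square$
\medskip

The difference from Sullivant's example lies in the size of $\tau$. The standard
pair in \cite{OSh} has $2^{n-1}+1$ free directions in a cone of dimension
$3\cdot2^{n-2}$. Here the free directions span the whole space. The idea is to
create a rounding error of $\frac12$ with \eqref{eq:half} and then to magnify it by
$\lambda$.

\begin{proposition}\label{pro:pair}
The Claim holds. Moreover, $A(\Delta)$ has a circuit with an entry of absolute
value at least $|\lambda|$.
\end{proposition}
\begin{proof}
Let $K$ be the complex and $B$ the interpolation set, and let
$\lambda=p_\alpha(\omega)$. Note that $\omega\notin B$, as $|\lambda|>1$. Let $K'$ be
the join of $K$ with three isolated vertices. The members of $V(K')$ are the
functions
\begin{equation}\label{eq:expand}
F(x,y)=\sum_{v\in B}p_v(x)F(v,y),
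\end{equation}
where the $F(v,\cdot)$ are arbitrary affine functions on $\{0,1\}^3$. By
Example~\ref{ex:three}, the points $(\alpha,y)$ with $y$ even, together with the
points $(v,y)$ with $v\in B\setminus\{\alpha\}$ and $y$ odd, form an interpolation
set $B'$ for $V(K')$.

Regard $K'$ as a complex on $[s+4]$ that does not use the last vertex, and let
$\Delta$ be its Alexander dual. This is the logit model of the Alexander dual of
$K'$ in $[s+3]$. Above each point $P\in\{0,1\}^{s+3}$ lie an even cell $P^+$ and an
odd cell $P^-$. By Lemma~\ref{lem:kernel}, the kernel of $A(\Delta)$ consists of
the tables
$$
\hat F(P^\pm)=\pm F(P),\qquad F\in V(K').
$$

For $v\in B\setminus\{\alpha\}$ let $\epsilon_v$ be the sign of
$\lambda p_v(\omega)$, taken to be $+$ if this number is zero. Call the following
cells {\em pinned}:
$$
(\alpha,110)^+,\quad(\alpha,101)^+,\quad(\alpha,011)^+,\quad(\alpha,000)^-,
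$$
and $(v,y)^{\epsilon_v}$ for $v\in B\setminus\{\alpha\}$ and $y$ odd. Let $\tau$ be
the set of all other cells. There is exactly one pinned cell above each point of
$B'$. So every function on the pinned cells extends to a unique kernel vector,
which means that the columns in $\tau$ form a basis. Let $\gamma$ be the unit table
at $(\alpha,110)^+$. The cell to be minimized is
$z=(\omega,111)^{\operatorname{sign}\lambda}$, which lies in $\tau$. Renaming
levels at the end makes it the cell ${\bf 0}$.

Let ${\bf u}\in(\gamma,\tau)$, and suppose that ${\bf u}+\hat F\ge{\bf 0}$. The
first four pinned cells give
$$
F(\alpha,110)\ge-1,\quad F(\alpha,101)\ge0,\quad F(\alpha,011)\ge0,\quad
F(\alpha,000)\le0 .
$$
So $F(\alpha,111)\ge-\frac12$ by \eqref{eq:half}. On the remaining pinned cells
$\hat F\ge0$, and \eqref{eq:expand} gives
$$
\hat F(z)=|\lambda|\,F(\alpha,111)+\sum_{v\in B\setminus\{\alpha\}}
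|p_v(\omega)|\,\hat F\bigl((v,111)^{\epsilon_v}\bigr)\ \ge\ |\lambda|\,F(\alpha,111).
$$
If ${\bf u}+\hat F$ is an integer table, then $F(\alpha,111)\ge0$ and so
$\hat F(z)\ge0$. Hence $\IP(A{\bf u})=u_z$, and the pair is associated.

For real tables we get $\hat F(z)\ge-|\lambda|/2$. Equality holds for
$$
G(x,y)=\tfrac12\,p_\alpha(x)\,(y_3-y_1-y_2).
$$
This function is $-1$ at $(\alpha,110)$ and $0$ on the rest of $B'$. So
${\bf u}+\hat G$ vanishes on the pinned cells, and it is nonnegative as soon as the
entries of ${\bf u}$ on $\tau$ exceed $\max|G|$. In that case
$\LP(A{\bf u})=u_z-|\lambda|/2$, which proves the Claim.

Finally, a member of $V(K')$ that vanishes wherever $G$ does vanishes at all but
one point of $B'$, and so is a multiple of $G$. Thus $\hat G$ is proportional to a
circuit. Its entry at $z$ is $|\lambda|$ times its nonzero entry at
$(\alpha,111)^+$.
\end{proof}

\begin{corollary}
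Over all binary hierarchical models on $n$ variables, the largest entry of a
circuit is $2^{\Theta(\sqrt n\,2^n)}$. So is the largest degree of an element of a
minimal Markov basis, of a reduced Gr\"obner basis, or of the Graver basis.
\end{corollary}
\begin{proof}
All these vectors lie in the Graver basis, so Proposition~\ref{pro:upper} and
\eqref{eq:boundary} give the upper bounds. For a Lawrence lifting, every minimal
Markov basis and every reduced Gr\"obner basis equals the Graver basis up to signs,
and hence contains the circuits \cite[Proposition 4.11 and Theorem 7.1]{Stu}. The
lower bounds now follow from Propositions~\ref{pro:amplifier} and~\ref{pro:pair}.
\end{proof}

A positive share can still be a small one. For general results on how such
quantities are distributed as the right-hand side varies, see \cite{OPW}. In our
setting a short counting argument bounds the average gap in every model.

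\begin{proposition}\label{pro:mean}
For every binary hierarchical model on $n$ variables,
$$
\limsup_{q\to\infty}\ \frac1{|M(q)|}\sum_{{\bf b}\in M(q)}\gap({\bf b})\le8^n .
$$
\end{proposition}
\begin{proof}
Put $N=2^n$ and $L=N^2/2$, and let ${\bf b}=A{\bf u}$ with ${\bf u}$ a nonnegative
integer table. We first show that
\begin{equation}\label{eq:shifts}
\IP\bigl({\bf b}+\tfrac N2A{\bf 1}\bigr)\ \le\ \LP({\bf b})+N\ \le\
\LP({\bf b}+LA{\bf e}_{\bf 0})+N .
\end{equation}
Let ${\bf u}^*$ be an optimal real table for ${\bf b}$. By Lemma~\ref{lem:kernel}
the kernel has a basis of at most $N$ vectors with entries in $\{0,\pm1\}$. Round
the coordinates of ${\bf u}^*-{\bf u}$ in this basis. This gives an integer table
with margin ${\bf b}$ that is within $N/2$ of ${\bf u}^*$ in every cell. Adding
$N/2$ to every cell proves the first inequality.

For the second, take an optimal real table for ${\bf b}+LA{\bf e}_{\bf 0}$ and
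subtract $L{\bf e}_{\bf 0}$. If the result is nonnegative we are done. If not, the
segment joining it to ${\bf u}$ contains a nonnegative table that vanishes at
${\bf 0}$, and so $\LP({\bf b})=0$.

Both shifts in \eqref{eq:shifts} map $M(q-L)$ injectively into $M(q)$. Also
$0\le\LP\le\IP\le q$ on $M(q)$. Summing \eqref{eq:shifts} over $M(q-L)$ therefore
gives
$$
\sum_{{\bf b}\in M(q)}\gap({\bf b})\le N|M(q)|+q\bigl(|M(q)|-|M(q-L)|\bigr).
$$
Since $|M(q)|$ is eventually a polynomial of degree $r-1<N$, the upper limit is at
most $N+L(r-1)\le N^3$.
\end{proof}

\begin{corollary}\label{cor:share}
For the models $\Delta$ constructed above, the upper and lower limits of the share
in Theorem~\ref{thm:main}\textup{(2)} are both $2^{-\Theta(\sqrt n\,2^n)}$.
\end{corollary}
\begin{proof}
Proposition~\ref{pro:mean} bounds the upper limit by $8^n2^{-c\sqrt n\,2^n}$. We
have seen that the lower limit is at least $1/\vol(\Delta)$. The matrix
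$E_\Delta^T$ has the same kernel as $A(\Delta)$, and its columns generate $\Z^r$,
since those indexed by the faces of $\Delta$ form a unitriangular matrix. A
triangulation thus writes $\vol(\Delta)$ as a sum of at most $2^{2^n}$ absolute
values of maximal minors of $E_\Delta$. By Lemma~\ref{lem:minor} and
\eqref{eq:boundary}, $\vol(\Delta)\le2^{2^n+\sqrt n\,2^{n-2}}$.
\end{proof}

\section{Closing Remarks}

Theorem~\ref{thm:main} shows that a dimension count cannot explain in general why
large gaps are seldom seen. Discarding a rare set of margins from every model
leaves the worst case at $2^{\Theta(\sqrt n\,2^n)}$. Proposition~\ref{pro:mean}
preserves a quantitative part of O'Shea's proposal: for large samples, gaps far
above the cube of the number of cells affect only a small share of the margins.

We have made no attempt to optimize the constant $c$, which is very small, and
Proposition~\ref{pro:multiplier} needs over a thousand variables. Far fewer suffice
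to pass the earlier bound. Remark~\ref{rem:small} and Proposition~\ref{pro:pair}
give, for every $n\ge21$, an explicit logit model in which the gap $2^{2^{n-16}-1}$
is not rare. At $n=21$ this is $2^{31}$, where Sullivant's gap is $2^{18}-1$.

The quantity $\partial\Set$ is largest for the model of all
$\lfloor n/2\rfloor$-way margins, for which
$\partial\Set/2\sim2^n\sqrt{n/(8\pi)}$. Our lower bound uses much less symmetric
complexes, and it leaves the following open.

\begin{question}
\textup{(1)} Is the binary logarithm of the largest gap on $n$ variables asymptotic
to $2^n\sqrt{n/(8\pi)}$? \textup{(2)} Does the model of all
$\lfloor n/2\rfloor$-way margins have gaps of size $2^{\Omega(\sqrt n\,2^n)}$?
\end{question}

\begin{thebibliography}{99}

\bibitem{AloVu} N.~Alon and V.~H.~Vu, Anti-Hadamard matrices, coin weighing,
threshold gates, and indecomposable hypergraphs, {\em J. Combin. Theory Ser. A}
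{\bf 79} (1997), 133--160.

\bibitem{BerSul} D.~I.~Bernstein and S.~Sullivant, Unimodular binary hierarchical
models, {\em J. Combin. Theory Ser. B} {\bf 123} (2017), 97--125; arXiv:1502.06131.

\bibitem{CGST} W.~Cook, A.~M.~H.~Gerards, A.~Schrijver and \'E.~Tardos, Sensitivity
theorems in integer linear programming, {\em Math. Programming} {\bf 34} (1986),
251--264.

\bibitem{DO1} J.~A.~De Loera and S.~Onn, All linear and integer programs are slim
3-way transportation programs, {\em SIAM J. Optim.} {\bf 17} (2006), 806--821.

\bibitem{DO2} J.~A.~De Loera and S.~Onn, Markov bases of three-way tables are
arbitrarily complicated, {\em J. Symbolic Comput.} {\bf 41} (2006), 173--181.

\bibitem{Has} J.~H{\aa}stad, On the size of weights for threshold gates,
{\em SIAM J. Discrete Math.} {\bf 7} (1994), 484--492.

\bibitem{HosStu} S.~Ho\c{s}ten and B.~Sturmfels, Computing the integer programming
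gap, {\em Combinatorica} {\bf 27} (2007), 367--382.

\bibitem{OPW} T.~Oertel, J.~Paat and R.~Weismantel, The distributions of functions
related to parametric integer optimization, {\em SIAM J. Appl. Algebra Geom.}
{\bf 4} (2020), 422--440.

\bibitem{OSh} E.~O'Shea, On the occurrence of large gaps in small contingency
tables, arXiv:0912.0702 (2009).

\bibitem{Pod} V.~V.~Podolskii, Lower bound on weights of large degree threshold
functions, {\em Log. Methods Comput. Sci.} {\bf 9} (2013), no.~2; arXiv:1204.2652.

\bibitem{Stu} B.~Sturmfels, {\em Gr\"obner Bases and Convex Polytopes}, University
Lecture Series 8, American Mathematical Society, 1996.

\bibitem{STV} B.~Sturmfels, N.~V.~Trung and W.~Vogel, Bounds on degrees of
projective schemes, {\em Math. Ann.} {\bf 302} (1995), 417--432.

\bibitem{Sul} S.~Sullivant, Small contingency tables with large gaps,
{\em SIAM J. Discrete Math.} {\bf 18} (2005), 787--793.

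\bibitem{Tal} M.~Talagrand, How much are increasing sets positively correlated?,
{\em Combinatorica} {\bf 16} (1996), 243--258.

\bibitem{Wat} N.~J.~Watson, {\em A computational investigation of large gaps in
contingency tables}, senior honors thesis, James Madison University, 2016.

\end{thebibliography}

\end{document}
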